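# On the Shaping Gain of Binary Insertion Channels for Insertion Probabilities Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary insertion channel follows each input bit by a uniformly random bit with probability $\alpha$. Its capacity equals one at $\alpha=0$ and again at $\alpha=1$. We ask how much an optimized input gains over the uniform i.i.d. input near the second endpoint. The gain is asymptotic to a positive constant times $(1-\alpha)^4$, whereas near zero it has order $\alpha^2$. Both facts are cases of one law. Suppose that each input bit is padded with random bits to a fixed length $m$ or, with small probability $\beta$, to another fixed length $m'$. Then the gain has exact order $\beta^{2m/\gcd(m,m')}$. We express its leading coefficient as a limiting variance and give a Markov input that attains it. For $m'=m+1$, we also show that the gain vanishes uniformly in $\beta$ as $m\to\infty$.

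## I. Introduction

Insertions and deletions occur in DNA storage and magnetic recording. They are hard to analyze because the receiver does not know which output symbol came from which input symbol. Dobrushin [2] expressed the capacity of such channels as a limit of mutual informations, but this limit is rarely known. See [3] for a survey.

Most results are therefore bounds. Venkataramanan, Tatikonda and Ramchandran [4] gave lower bounds for the insertion channel at all insertion probabilities, using first-order Markov inputs. Like Kirsch and Drinea [5], they isolate the uncertainty about the error pattern that remains once the input and output are known. Jeong and Pernice [6] recently studied this uncertainty for uniform inputs on the deletion channel, as the free energy of a planted directed polymer.

Sharper results exist when errors are rare. Kanoria and Montanari [7] expanded the deletion capacity to second order, which is where uniform inputs cease to be optimal. Related expansions cover duplications [8] and deletions with substitutions [9]. The closest work to ours is that of Tegin and Duman [1]. They study the insertion channel as $\alpha\to0$ and find that uniform inputs are optimal up to $O(\alpha^{3/2-\epsilon})$.

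This channel has a second noiseless point: at $\alpha=1$, the input occupies the odd output positions. Write $C$ for the capacity and $C_u$ for the rate of the uniform i.i.d. input, and call $C-C_u$ the *shaping gain*. We determine it near $\alpha=1$.

Call a missing insertion a *slip*. Suppose that a word $x$ of length $n$ is sent and slips occur at the indices $S\subseteq[n]$. Let $Z$ be the number of slip sets that could have produced the received word from $x$. Put $w_n(S,x)=\mathbb E\log Z$, where the average is over the inserted bits.

**Theorem 1.** *Let $\alpha=1-\beta$. For small $\beta$ and any $\epsilon>0$,*
$$C-C_u=(\ln 2)\,\sigma^2\beta^4+O(\beta^{5-\epsilon}),$$
*where, for uniform $X^n$,*
$$\sigma^2=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{|S|=2}w_n(S,X^n)\in(0,\infty).$$

To explain the exponent, we consider a larger family. The *$(m,s)$ channel* follows each input bit by independent uniform bits to form a block. Independently for each bit, the block has length $m$ with probability $1-\beta$, and length $m+s$ (a slip) with probability $\beta$. The receiver sees the concatenated blocks. The channel of [1] is the $(1,1)$ channel with $\beta=\alpha$. It is also the $(2,-1)$ channel with $\beta=1-\alpha$, so Theorem 1 is a case of the next result.

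**Theorem 2.** *Fix coprime integers $m\ge1$ and $s\neq0$ with $m+s\ge1$.*

*(a) For small $\beta$, there is a convergent expansion $C_u=1-h(\beta)+\sum_{k\ge1}c_k\beta^k$. The coefficient $c_k$ is the same for all such pairs $(m,s)$ with $m\ge k$, and*
$$c_1=\sum_{l\ge1}2^{-l-1}\,l\log l\approx1.2885 .$$

*(b) For uniform $X^n$, the limit*
$$\sigma^2=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{|S|=m}w_n(S,X^n)\tag{1}$$
*exists in $(0,\infty)$. For small $\beta$ and any $\epsilon>0$,*
$$C-C_u=\frac{m\ln2}{2}\,\sigma^2\beta^{2m}+O(\beta^{2m+1-\epsilon}).\tag{2}$$
*A Markov input of order $O(\log^2(1/\beta))$ attains capacity to this accuracy.*

Together, (a) and (b) give the capacity through order $\beta^{2m}$. If $d=\gcd(m,s)>1$, the output positions not congruent to $1$ modulo $d$ carry only noise. Discarding them gives the $(m/d,s/d)$ channel, so the exponent is $2m/d$.

Two effects produce (2). First, the input values affect $w_n$ only when two alignments can compare the same output bit with different input bits, and this takes $m$ slips. Second, a weakly shaped input does not reveal which residue class carries the data. Only a fraction $1/m$ of its entropy deficit then appears in the output, which accounts for the factor $m$.

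For long padding, uniform inputs are nearly optimal at every slip probability. Put $\rho=\frac12+\sqrt{\beta(1-\beta)}$ and
$$\Delta_M=2\min\{\rho^{M/2},\,M^{-1/8}\}.$$

**Theorem 3.** *There is a function $C_\infty$ on $(0,1)$ with $C_\infty(\beta)=C_\infty(1-\beta)$ and the following property. For the $(m,1)$ channel with any $m\ge2$ and $0<\beta<1$, the numbers $C$, $C_u$ and $C_\infty(\beta)$ lie in an interval of length $\Delta_{m-1}$.*

*Remark.* As $\alpha\to0$, Theorem 2 gives $C=1+\alpha\log\alpha+(c_1-\log e)\alpha+O(\alpha^2)$, with $c_1-\log e\approx-0.1542$. This differs from the coefficient $G_1\approx0.4901$ stated in [1]. The double-series term of $G_1$ equals $c_1$ and is the contribution of one run boundary. A uniform input has one boundary per two bits, and halving that term gives the value above. Our proofs do not use the estimates of [1].

Section II sets up the model, and Section III decomposes the rate. Section IV proves the theorems, and Section V concludes.

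*Notation:* Bits take the values $\pm1$, $\log$ has base two, $h$ is the binary entropy, and $[n]=\{1,\dots,n\}$. The uniform i.i.d. law is $u$, and $\|\cdot\|_2$ is the norm of $L^2(u)$. For a stationary law $\mu$, we write $\mu(f)$ for an expectation and $\mu_r$ for the law of $r$ consecutive bits. The positive constants $c,K$ depend only on $(m,s)$ and may change between lines. The notation $\tilde O(t)$ means $O(t\log^K(1/\beta))$, uniformly in the input law.

## II. Preliminaries

Let $A_i$ be the indicator of a slip in block $i$. The bit $X_i$ appears at the *data position*
$$T_i=1+m(i-1)+s(A_1+\dots+A_{i-1}).$$
The first $n$ blocks form the word $Y(X^n)$. Put $\lambda=m+s\beta$ and $\bar m=\max\{m,m+s\}$.

We use the following form of Dobrushin's theorem. It applies because the channel acts independently on the input bits and produces nonempty blocks of bounded length.

**Lemma 1** ([2]; see also [1], [7])**.** *For a stationary ergodic input law $\mu$, the limit $I(\mu)=\lim_n\frac1nI(X^n;Y(X^n))$ exists. The capacity is the supremum of $I(\mu)$ over these laws.*

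We also need a stationary version of the output. Let $(\xi_t)_{t\in\mathbb Z}$ be the indicator of a stationary renewal process whose gaps have the law of the block length. Take it independent of the input. Place the input bits in order at the renewal points, with $X_1$ at the first positive one, and fill the other positions with uniform bits.

Call the resulting stationary law $\nu$, and let $1-\delta$ be its entropy rate. Since $H(\nu_r)\ge r(1-\delta)$, Pinsker's inequality gives
$$D(\nu_r\|u_r)\le r\delta,\qquad \|\nu_r-u_r\|_1\le\sqrt{2r\delta}.\tag{3}$$
For the uniform input, $\delta=0$.

## III. Decomposing the Rate: Alignment Entropy and Output Entropy

For the channel started at $T_1=1$, define
$$F_n(x)=H(A^n\mid X=x,\,Y(X^n)),\qquad g_n(x)=H(A_1\mid X=x,\,Y(X^n)).$$
For $M\ge1$ and $L=1+M\bar m$, define also
$$g_M^+(x)=H(A_1\mid X=x,\,Y_1^L).$$
The functions $g_M$ and $g_M^+$ depend on $x_1^M$ and $x_1^L$, respectively. They play the role of Birch's bounds for hidden Markov entropy [10].

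**Lemma 2.** *The functions $g_n$ increase to a limit $g$, and $0\le g_M\le g\le g_M^+\le h(\beta)$. For every stationary ergodic $\mu$,*
$$I(\mu)=1-h(\beta)+\mu(g)-\lambda\delta.\tag{4}$$

*Proof.* Given $x$ and $T_{n+1}$, the output from position $T_{n+1}$ onward is independent of the first $n$ blocks. Adding $T_{n+1}$ to the conditioning therefore turns $g_{n+1}$ into $g_n$, so $g_n\le g_{n+1}$. For $n\ge L$, the word $Y_1^L$ is a prefix of $Y(X^n)$, so $g_n\le g_M^+\le H(A_1)$.

The chain rule gives
$$F_n(x)=\sum_{i=1}^n g_{n-i+1}(x_i^n).\tag{5}$$
Hence $\mu(F_n)/n\to\mu(g)$. Counting the entropy of the slips and the inserted bits gives
$$H(Y(X^n)\mid X^n)=nh(\beta)+n(\lambda-1)-\mu(F_n).$$

In the stationary output, the word between $T_1$ and $T_{n+1}-1$ has the law of $Y(X^n)$. This word and $Y_1^{\lfloor\lambda n\rfloor}$ determine each other, given $T_1$, $T_{n+1}$ and $O(\sqrt n)$ further bits on average. Thus $H(Y(X^n))=n\lambda(1-\delta)+o(n)$, and (4) follows. ∎

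**Lemma 3.** *For all $0<\beta<1$ and $M\ge1$, we have $u(g_M^+-g_M)\le\Delta_M$.*

*Proof.* Let the input be uniform, and put $\Omega=(X_1^L,Y_1^L)$. Since $T_{M+1}\le L$, the independence used in Lemma 2 gives
$$u(g_M^+-g_M)=I(A_1;T_{M+1}\mid\Omega).$$
Given $\Omega=(x,y)$, the probability of a slip vector $a\in\{0,1\}^M$ with data positions $t_i$ equals $\prod_{i\le M}\mathbf 1\{y_{t_i}=x_i\}$ times a function of $t_{M+1}$.

Draw two independent vectors $A,A'$ from this posterior. Say that they *meet* if $T_i=T_i'$ for some $2\le i\le M+1$. Let $\pi(\Omega)$ be the probability that they do not.

As in [11], exchange their tails at the first meeting. This is a probability-preserving involution that fixes $A_1$ and exchanges $T_{M+1}$ with $T'_{M+1}$. Hence the posterior law of $(A_1,T_{M+1})$ is within total variation distance $\pi(\Omega)$ of the product of its marginals. This distance is the conditional mean of
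$$|P(A_1=1\mid \Omega,T_{M+1})-P(A_1=1\mid\Omega)|.$$
Using $|h(p)-h(q)|\le h(|p-q|)\le2\sqrt{|p-q|}$ and Jensen's inequality, we obtain
$$I(A_1;T_{M+1}\mid\Omega)\le2\sqrt{\mathbb E\pi}.$$

Let $\mathcal N$ be the set of pairs that do not meet. Since $P(\omega)\ge\sqrt{P(a,\omega)P(a',\omega)}$,
$$\mathbb E\pi=\sum_{\mathcal N}\sum_\omega\frac{P(a,\omega)P(a',\omega)}{P(\omega)}\le\sum_{\mathcal N}\sqrt{P(a)P(a')}\sum_\omega\sqrt{P(\omega\mid a)P(\omega\mid a')}.$$
The inner sum can only increase if $\Omega$ is reduced to $(X_1^{M+1},Y_1^L)$. Given $a$, the word $Y_1^L$ is uniform and $X_i=Y_{t_i}$. The reduced sum is therefore the fraction of words $y$ with $y_{t_i}=y_{t_i'}$ for $2\le i\le M+1$.

The difference $t_i-t_i'$ moves in steps of $0$ or $\pm s$, so on $\mathcal N$ it keeps one sign. Each equation thus involves a new largest position, and the fraction is $2^{-M}$. This proves
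$$\mathbb E\pi\le2^{-M}\sum_{\mathcal N}\sqrt{P(a)P(a')}.$$
Summing over all pairs bounds the right side by $2^{-M}(\sqrt\beta+\sqrt{1-\beta})^{2M}=\rho^M$.

Alternatively, $|\mathcal N|=\binom{2M}{M}\le4^M/\sqrt M$, since $\mathcal N$ corresponds to the simple walks of $2M$ steps that never return to zero. The Cauchy–Schwarz inequality then gives $\mathbb E\pi\le M^{-1/4}$. ∎

## IV. Capacity Approximation for Rare Slips

### A. Calculation of $H(A^n\mid X^n,Y)$

The output length determines the number of slips, so all slip sets compatible with an input and an output are equally likely. Therefore
$$F_n(x)=\sum_{S\subseteq[n]}\beta^{|S|}(1-\beta)^{n-|S|}\,w_n(S,x).\tag{6}$$
By (5), $g_n(x)=F_n(x_1^n)-F_{n-1}(x_2^n)$ is a polynomial in $\beta$ of degree at most $n$.

We describe $Z$ as a count of open paths, as in [6]. Fix the true slip set $S$. Extend the input in both directions by independent uniform bits, with no further slips.

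For $i\in\mathbb Z$ and $0\le k\le|S|$, the *site* $(i,k)$, of *level* $k$, reads output position $1+m(i-1)+sk$. It is *open* if the bit there equals $x_i$. The *path* of a set $S'$ consists of the sites $(i,|\{j\in S':j<i\}|)$. Then $Z$ counts the sets $S'\subseteq[n]$ of size $|S|$ whose paths are open.

Since $m$ and $s$ are coprime, two sites read the same position only if their levels are congruent modulo $m$. If $|S|<m$, the sites off the true path are therefore independent and *fair* (open with probability $1/2$), for every $x$.

If $|S|=m$, the only coincidences are the *pairs*
$$P_j=\{(j,m),\,(j+s,0)\}.$$
Put $e_j=x_jx_{j+s}$. There are two kinds of pair.

- An *outer* pair has one site on the true path. Its other site is open exactly when $e_j=1$.
- An *inner* pair has no site on the true path. Both sites are fair, and they have the same state exactly when $e_j=1$.

Given $x$, the pairs and the remaining sites are mutually independent. Under the uniform input, the $e_j$ are independent uniform signs, so all sites off the true path are again independent and fair.

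Let $\bar w_n(S)$ be the value of $\mathbb E\log Z$ when all sites off the true path are independent and fair. This is a planted analogue of the Bernoulli matching model [12]. We have shown that
$$w_n(S,x)=\bar w_n(S)\ \text{ if }|S|<m,\qquad u(w_n(S,\cdot))=\bar w_n(S)\ \text{ if }|S|=m.\tag{7}$$

**Lemma 4.** *Theorem 2(a) holds. Moreover,*
$$g_n(x)=p_n(\beta)+\beta^m\phi_n(x)+R_n(x,\beta),$$
*where $p_n$ does not depend on $x$, $\phi_n$ is the coefficient of $\beta^m$, and, for some $\theta<1$,*
$$\|\phi_n\|_\infty\le(2n^2)^m,\qquad |R_n|\le(2n^2\beta)^{m+1},\qquad\|\phi_{n+1}-\phi_n\|_2\le K\theta^n.$$

*Proof.* By (6) and (7), the coefficients of $g_n$ below order $m$ do not depend on $x$. We use two classical inequalities for a polynomial $P$ of degree at most $n$ [13, Ch. 4].

Markov's inequality states that $\max_{[0,1]}|P'|\le2n^2\max_{[0,1]}|P|$. Since $0\le g_n\le1$, repeated application and Taylor's theorem give the first two bounds.

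Bernstein's inequality states that $|P|\le\varrho^n\max_{[0,1/4]}|P|$ inside the Bernstein ellipse of $[0,1/4]$ with parameter $\varrho>1$. By taking inner products, it also holds for polynomials with values in $L^2(u)$. On $[0,1/4]$ we have $\rho<0.94$, so Lemma 3 gives
$$\|g_{n+1}-g_n\|_2^2\le u(g_n^+-g_n)\le2(0.94)^{n/2}.$$
Choose $\varrho$ so that $\theta=\varrho\,(0.94)^{1/4}<1$. Then $\|g_{n+1}-g_n\|_2\le K\theta^n$ on a complex disc around $\beta=0$. Cauchy's estimate gives the third bound.

It also follows that $u(g)$ is analytic on this disc, with Taylor coefficients $c_k$ equal to the limits of those of $u(g_n)$. By (4), $C_u=1-h(\beta)+u(g)$. For $k\le m$, (6) and (7) express $c_k$ through $\bar w_n$ alone, which does not depend on $(m,s)$.

Finally, $c_1=\lim_n\frac1n\sum_a\bar w_n(\{a\})$. A single slip can be moved left or right until a closed site or an end of the word is reached. In the bulk, the two distances are independent geometric variables. Hence $P(Z=l)\to l\,2^{-l-1}$, which gives $c_1$. ∎

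The next lemma is an instance of Gordin's martingale approximation [14].

**Lemma 5.** *There are functions $\gamma_n$ of $n-1$ bits, with $\|\gamma_n\|_\infty\le2n(2n^2)^m$, such that every stationary $\mu$ satisfies*
$$\mu(\phi_n)-u(\phi_n)=\mathbb E_\mu[X_0\,\gamma_n(X_{-1},\dots,X_{-n+1})].$$
*The limit (1) exists and is finite, and $\|\gamma_n\|_2^2\to\sigma^2$ exponentially fast.*

*Proof.* Define $d_{n,r}$ by
$$\mathbb E_u[\phi_n\mid x_1^r]-\mathbb E_u[\phi_n\mid x_1^{r-1}]=x_r\,d_{n,r}(x_{r-1},\dots,x_1).$$
Regard these as functions of one sequence, listed from the most recent bit, and put $\gamma_n=\sum_{r\le n}d_{n,r}$. The identity follows by telescoping and stationarity. The bound on $\|\gamma_n\|_\infty$ follows from Lemma 4.

We have $\|d_{n+1,r}-d_{n,r}\|_2\le K\theta^n$, and $d_{n,r}=0$ for $n<r$. Hence $\|d_{n,r}\|_2\le K\theta^r$, each $d_{n,r}$ has a limit $d_r$, and $\gamma_n$ converges exponentially in $L^2(u)$ to $\gamma=\sum_rd_r$.

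Let $\Phi_n=\sum_{|S|=m}w_n(S,\cdot)$. By (5)–(7), $\Phi_n$ differs from $\sum_i\phi_{n-i+1}(x_i^n)$ by a constant. Its $j$th martingale difference is therefore $x_j\sum_{r\le j}d_{n-j+r,r}$. The norm of this difference is uniformly bounded, and it tends to $\|\gamma\|_2$ as $\min\{j,n-j\}\to\infty$. Thus $\operatorname{Var}(\Phi_n)/n\to\|\gamma\|_2^2$. ∎

### B. Positivity of $\sigma^2$

**Lemma 6.** *We have $\sigma^2>0$.*

*Proof.* The idea is that $m$ consecutive slips can be moved to many places within a long run. Let the input be uniform. For an interval $B\subseteq[n]$ of length $5r$, let $\mathcal E_B$ be the event that $e_j=1$ for all $j\in B$. We prove that, for large $r$ and uniformly in $n$ and $B$,
$$\mathbb E[\Phi_n\mid\mathcal E_B]-\mathbb E\Phi_n\ge cr\log r-Kr.\tag{8}$$

This suffices. Fix $r$ so that the right side is at least one. Disjoint intervals give independent events $\mathcal E_B$ of probability $2^{-5r}$. Bessel's inequality, applied to their centered indicators, gives $\operatorname{Var}\Phi_n\ge\lfloor n/(5r)\rfloor\,2^{-5r}$.

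To prove (8), fix $S$ of size $m$, and put $a=\min S$, $b=\max S$ and $\ell=b-a$. The pair $P_j$ is inner exactly when $a-s<j\le b$. Let $J$ be the set of such $j$ in $B$. For a set $Q$, write $w(S\mid Q)$ for the mean of $\log Z$ given that $e_j=1$ on $Q$. The left side of (8) equals
$$\sum_S\big[w(S\mid J)-w(S\mid\varnothing)\big]+\sum_S\big[w(S\mid B)-w(S\mid J)\big].\tag{9}$$

*The first sum.* Under either of its two conditionings, every site off the true path is fair. Any family of such sites is independent, provided it contains at most one site of each pair.

An open path with a slip before $a-d$ has positive levels at the indices $a-d,\dots,a$. There are at most $(d+2)^m$ choices for these levels, and each is open with probability $2^{-d-1}$. The same bound applies to a slip after $b+d$. If neither occurs, then $Z\le(\ell+2d+1)^m$. Consequently,
$$\big(\mathbb E\log^2Z\big)^{1/2}\le K\log(\ell+2).\tag{10}$$

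Suppose that $\ell\ge2|s|+2$, and put $v=\lfloor(a+b)/2\rfloor$. Let $\tilde Z$ count the open paths that avoid $(v,0)$ and $(v+|s|,m)$. The true path is among them. These paths use level $0$ only before $v$, and level $m$ only after $v+|s|$. Together they use at most one site of each pair, so $\tilde Z$ has the same law under both conditionings.

If $Z\ne\tilde Z$, then either all sites $(i,0)$ with $a<i\le v$ are open, or all sites $(i,m)$ with $v+|s|\le i\le b$ are open. This has probability at most $K2^{-\ell/2}$. By (10) and the Cauchy–Schwarz inequality,
$$|w(S\mid J)-w(S\mid\varnothing)|\le K2^{-\ell/4}\log(\ell+2).$$
For smaller $\ell$, this bound follows directly from (10).

The difference vanishes when $J$ is empty. For each $\ell$, at most $(5r+\ell+|s|)(\ell+1)^m$ sets $S$ have nonempty $J$. The first sum in (9) is therefore at least $-Kr$.

*The second sum.* Setting $e_j=1$ on an outer pair can only open a site, so every term is nonnegative. Take $r\ge m+|s|$. Keep only the $r$ sets $S=\{a,\dots,a+m-1\}$ with $a$ in the second fifth of $B$.

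For such an $S$, consider the $r$ translates $\{a',\dots,a'+m-1\}$ with $a'$ in the fourth fifth. Off the true path, a translate uses the sites $(i,0)$ with $a<i\le a'$, and the diagonal of sites $(a'+k,k)$ with $0<k<m$.

Given $\mathcal E_B$, all these level-zero sites are open, except possibly the $m+s-1$ sites in inner pairs. Those are all open with probability $2^{-(m+s-1)}$. Independently, each of the $r$ disjoint diagonals is open with probability $2^{1-m}$. Hence $w(S\mid B)\ge c\log r$ for large $r$, while $w(S\mid J)\le K$ by (10). This proves (8). ∎

### C. Calculation of the Output Statistics

Put $\eta_r=\|\mu_r-u_r\|_1$.

**Lemma 7.** *Let $\mu$ be stationary, let $\psi$ be a function of $r$ bits, and let $W=(Y_0,Y_m,\dots,Y_{(r-1)m})$ under $\nu$. Then*
$$\Big|m\big(\mathbb E\psi(W)-u(\psi)\big)-\big(\mu(\psi)-u(\psi)\big)\Big|\le Kr\beta\,\|\psi\|_\infty\,\eta_{mr}.\tag{11}$$
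*If $\psi\ge0$, then also*
$$m\,\mathbb E\psi(W)\ge(1-Kr\beta)\,\mu(\psi).\tag{12}$$

*Proof.* With probability at least $1-Kr\beta$, the block containing position $0$ and the next $r-1$ blocks have no slip. Given this event, $0$ is a data position with probability $1/m$. If it is, $W$ has law $\mu_r$, and otherwise $W$ is uniform. This proves (12).

For any fixed $\xi$, the word $W$ consists of independent uniform bits and of distinct input bits from a window of length at most $mr$. Hence
$$|\mathbb E[\psi(W)\mid\xi]-u(\psi)|\le\|\psi\|_\infty\eta_{mr}.$$
Using this off the event above, together with $\eta_r\le\eta_{mr}$, gives (11). ∎

In the next two subsections, $M=\lceil\log^2(1/\beta)\rceil$. Then $\|\gamma_M\|_\infty=\tilde O(1)$. Both $\Delta_M$ and $|u(\gamma_M^2)-\sigma^2|$ are smaller than every power of $\beta$. Lemmas 4 and 5 give
$$\mu(g_M)-u(g_M)=\beta^m\,\mathbb E_\mu[X_0\gamma_M]+\tilde O(\beta^{m+1}\eta_M).\tag{13}$$
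We write
$$\Gamma=\gamma_M(Y_{-m},Y_{-2m},\dots,Y_{-(M-1)m}).$$

### D. Achievability

**Lemma 8 (Achievability).** *For small $\beta$, put $\tau=m(\ln2)\beta^m$, and let $\mu$ be the stationary Markov law with*
$$P(X_0=x\mid X_{-1},X_{-2},\dots)=\tfrac12\big(1+\tau x\,\gamma_M(X_{-1},\dots,X_{-M+1})\big).$$
*Then $I(\mu)\ge C_u+\frac{m\ln2}{2}\sigma^2\beta^{2m}-\tilde O(\beta^{2m+1})$.*

*Proof.* All transition probabilities are $\frac12+\tilde O(\tau)$. The chain is thus ergodic, and $\eta_{mM}=\tilde O(\tau)$. Since $\mathbb E_\mu[X_0\gamma_M]=\tau\mu(\gamma_M^2)$, Lemmas 2 and 3 and (13) give
$$\mu(g)-u(g)\ge\mu(g_M)-u(g_M)-\Delta_M=\beta^m\tau\sigma^2+\tilde O(\beta^{2m+1}).\tag{14}$$
By (11), we also have $\mathbb E\Gamma^2=\sigma^2+\tilde O(\beta)$.

To bound $\delta$, we show that the data positions lose their phase before the output can reveal it. Let $E$ be the event that the data positions in $[-mM,0]$ are exactly the multiples of $m$. We claim that there is an $r$ with $r\tau=\tilde O(\beta)$ such that, given any history $(\xi_t)_{t\le-r}$,
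$$P(E)=\frac1m+\tilde O(\beta),\qquad P(\xi_0=1)=\frac1m+\tilde O(\beta).\tag{15}$$

For $m=1$, take $r=M+\bar m$. A new block starts within $\bar m$ steps after $-r$. With probability $1-\tilde O(\beta)$, no further slip occurs up to time $0$, which gives (15).

For $m\ge2$, put $N=\lceil1/\beta\rceil$ and $r=MN+mM$. Then $r\tau=\tilde O(\beta^{m-1})=\tilde O(\beta)$. The distance to the latest data position is a finite Markov chain. From any state, the next data position comes after some $d\le\bar m$ steps. Choose $0\le k<m$ with $ks\equiv N-d\pmod m$.

With probability at least $c$, exactly $k$ of the following $(N-d-ks)/m$ blocks slip. In that case the chain is in state $0$ at step $N$. By Doeblin's coupling, after $MN$ steps its law is within $(1-c)^M$ of stationarity. The stationary probabilities of the events in (15) are $(1-\beta)^M/\lambda$ and $1/\lambda$. This proves the claim.

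Let $\mathcal F$ be generated by $(Y_t)_{t<0}$ and $(\xi_t)_{t\le-r}$, and put $V=\mathbb E[Y_0\mid\mathcal F]$. Given all of $\xi$ and the earlier outputs, $Y_t$ has mean $\tau\xi_t\Gamma_t^\xi$. Here $\Gamma_t^\xi$ is $\gamma_M$ evaluated on the last $M-1$ data bits before $t$.

Given $(\xi_t)_{t\le-r}$, the later values of $\xi$ are independent of $(Y_t)_{t\le-r}$. By Bayes' rule, their law given $\mathcal F$ is their law given $(\xi_t)_{t\le-r}$, reweighted by
$$\prod_{-r<t<0}\big(1+\tau\xi_tY_t\Gamma_t^\xi\big)=1+\tilde O(\beta).$$
Thus (15) also holds given $\mathcal F$. On $E$ we have $\xi_0=1$ and $\Gamma_0^\xi=\Gamma$. It follows that, uniformly,
$$V=\tau\big(\Gamma/m+\tilde O(\beta)\big).$$

Since $1-\delta\ge H(Y_0\mid\mathcal F)$,
$$\delta\le\mathbb E\Big[1-h\Big(\frac{1+V}2\Big)\Big]=\frac{\mathbb EV^2}{2\ln2}+O(\mathbb EV^4)=\frac{\tau^2\sigma^2}{2m^2\ln2}+\tilde O(\beta^{2m+1}).$$
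Combining this with (4), (14) and $\lambda=m+O(\beta)$ gives
$$I(\mu)-C_u\ge\sigma^2\Big(\beta^m\tau-\frac{\tau^2}{2m\ln2}\Big)-\tilde O(\beta^{2m+1}).$$
Substituting the value of $\tau$ completes the proof. ∎

### E. Converse

**Lemma 9 (Converse).** *For small $\beta$, every stationary ergodic $\mu$ satisfies*
$$I(\mu)\le C_u+\frac{m\ln2}{2}\sigma^2\beta^{2m}+\tilde O(\beta^{2m+1}).$$

*Proof.* We may assume that $I(\mu)\ge C_u$. By Lemma 2,
$$I(\mu)-C_u\le\mu(g_M^+-g_M)+\big(\mu(g_M)-u(g_M)\big)-\lambda\delta.\tag{16}$$
We bound the first two terms in terms of $\delta$.

For the first, put $\psi=(g_M^+-g_M)/h(\beta)$. This is a function of $L$ bits with values in $[0,1]$. The variational inequality for relative entropy, (3) and $2^\psi\le1+\psi$ give
$$\mathbb E\psi(W)\le mL\delta+\log u(2^\psi)\le mL\delta+2u(\psi).$$
By (12) and Lemma 3,
$$\mu(g_M^+-g_M)\le K\big(h(\beta)L\delta+\Delta_M\big)=\tilde O(\beta\delta+\beta^{2m+1}).\tag{17}$$

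For the second term, (3) and (11) give, for $r=O(M)$,
$$\eta_r\le\tilde O(\sqrt\delta)+\tilde O(\beta)\,\eta_{mr}.$$
Iterating $m$ times and using $\eta_r\le2$ yields $\eta_{mM}=\tilde O(\sqrt\delta+\beta^m)$. Now apply (11) to $X_0\gamma_M$, which has mean zero under $u$. With (13) and $\beta^{m+1}\sqrt\delta\le\beta\delta+\beta^{2m+1}$, we obtain
$$\mu(g_M)-u(g_M)=m\beta^m\,\mathbb E[Y_0\Gamma]+\tilde O(\beta\delta+\beta^{2m+1}).\tag{18}$$

Let $V=\mathbb E[Y_0\mid Y_{-1},Y_{-2},\dots]$. Pinsker's inequality gives
$$\delta=\mathbb E\Big[1-h\Big(\frac{1+V}2\Big)\Big]\ge\frac{\mathbb EV^2}{2\ln2}.$$
Hence $\mathbb E[Y_0\Gamma]=\mathbb E[V\Gamma]\le\sqrt{2(\ln2)\,\delta\,\mathbb E\Gamma^2}$. Substituting (17) and (18) into (16) gives
$$0\le I(\mu)-C_u\le m\Big(\beta^m\sqrt{2(\ln2)\,\delta\,\mathbb E\Gamma^2}-\delta\Big)+\tilde O(\beta\delta+\beta^{2m+1}).\tag{19}$$

Since $\mathbb E\Gamma^2=\tilde O(1)$, this forces $\delta=\tilde O(\beta^{2m})$. By (3), we then have $\mathbb E\Gamma^2=\sigma^2+\tilde O(\beta)$. The inequality $z\sqrt\delta-\delta\le z^2/4$ bounds the main term of (19) by $\frac{m\ln2}2\beta^{2m}\,\mathbb E\Gamma^2$, as required. ∎

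Lemmas 1, 5, 6, 8 and 9 prove Theorem 2(b). Taking $(m,s)=(2,-1)$ gives Theorem 1.

### F. The Limit of Long Padding

*Proof of Theorem 3.* Define $\bar F_n$ by (6) with $\bar w_n$ in place of $w_n$, and put $\bar g_n=\bar F_n-\bar F_{n-1}$. By (7), $g_n=\bar g_n$ for every $(m,1)$ channel with $m>n$. Applying Lemmas 2 and 3 with arbitrarily large $m$ shows that $\bar g_n$ increases to a limit $\bar g$, with $\bar g-\bar g_M\le\Delta_M$. Set
$$C_\infty(\beta)=1-h(\beta)+\bar g(\beta).$$
The map $(i,k)\mapsto(i,i-1-k)$ takes the path of each set to the path of its complement in $[n]$. Hence $\bar w_n(S)=\bar w_n([n]\setminus S)$, and $C_\infty$ is symmetric.

Now fix $m\ge2$ and take $M=m-1$, so that $L=m^2$. For $i\le m$, the position $T_i$ lies in the $i$th group of $m$ output positions, while $T_{m+1}>L$. Multiplying the $i$th group by $x_i$ makes the joint law of $(A_1,Y_1^L)$ independent of $x$. So $g_M^+$ is constant, and Lemma 3 gives
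$$\bar g_M\le g(x)\le\bar g_M+\Delta_M\quad\text{for every }x.$$
By (4) and $\delta\ge0$, both $C_u$ and $C$ lie in the interval of length $\Delta_M$ that starts at $1-h(\beta)+\bar g_M$. So does $C_\infty(\beta)$. ∎

## V. Conclusions

The two noiseless points of the binary insertion channel have the same capacity expansion through the linear term, but they respond differently to input shaping. Uniform inputs lose order $\alpha^2$ near $\alpha=0$ and only order $(1-\alpha)^4$ near $\alpha=1$. For any two fixed block lengths, the exponent is twice the number of slips needed to return the data to its original residue class.

The constants $\sigma^2$ and $c_k$ are limits of finite sums that converge exponentially fast. Apart from $c_1$, we have not evaluated them numerically. It remains open whether the capacity has an expansion to all orders at $\alpha=1$, and whether attaining its later terms requires input memory comparable to the distance between slips.
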